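\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{introtheorem}[2]{\par\medskip\noindent\textbf{Theorem #1} (#2). \itshape}{\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}

\title{Exact Signature Coefficient Recovery via a Single Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signature of a path is the series of its iterated integrals, and the inner product of two signatures, the signature kernel, solves a Goursat PDE. Shmelev and Salvi showed that a coefficient at level $n$ of the signature is the limit, as $M\to\infty$, of linear combinations of $(M+1)2^n$ kernels. We show that one kernel is enough and that no limit is needed. The filter is a fixed axis path with $4n-2$ segments, and the input is first lifted by turning its increments into areas. For a path of bounded variation the lift is a pure-area rough path. For a stream of $L$ increments it can be an ordinary piecewise linear path, and a finite difference scheme then returns the coefficient with no discretisation error. A shorter, approximate lift lowers the serial cost of recovery by kernels from $\OO(Ln2^n)$ to $\OO(Ln)$ at the same parallel cost. Without a lift, exactly $2^n$ kernels are needed for a coefficient with distinct indices, and no finite combination is exact. We end by recovering an arbitrary linear combination of coefficients from one kernel.
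\end{abstract}

\section{Introduction}\label{sec:intro}

A stream of data is commonly modelled as a path $x:[0,1]\to\R^d$ and described by its \emph{signature} $S(x)$, the series of iterated integrals introduced by Chen \cite{chen}. The signature determines a path of bounded variation up to tree-like equivalence \cite{hambly}, and its coefficients $S(x)^I$, indexed by multi-indices $I=(i_1,\ldots,i_n)$, are widely used as features in machine learning \cite{notes}. Level $n$ contains $d^n$ coefficients, while a fitted model may use only a few. One would therefore like to compute them individually.

For a piecewise linear path with $L$ segments, Chen's relation gives one coefficient in $\OO(Ln^2)$ operations. Recent work along these lines includes a GPU library for prescribed sets of coefficients \cite{pathsig} and an algorithm using $\frac12Ln^2+\OO(Ln)$ multiplications \cite{ss26}. A different approach uses the \emph{signature kernel} $\kk_{x,z}=\langle S(x),S(z)\rangle$ \cite{kiraly,goursat}, which can be found by solving a PDE. Write $x^I=(x^{(i_1)},\ldots,x^{(i_n)})$. Shmelev and Salvi \cite[Theorem 3.2]{ss24} proved that, for suitable scalars $\alpha_i,\beta_i$ depending on $M$,
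\begin{equation}\label{eq:source}
\sum_{i=0}^M\alpha_i\,D^{(n)}_\lambda\,\kk_{x^I,\;\beta_i(\lambda_1e_1*\cdots*\lambda_ne_n)}\Big|_{\lambda=0}\longrightarrow S(x)^I\qquad\text{as }M\to\infty,
\end{equation}
where $D^{(n)}_\lambda$ is a finite difference for $\partial^n/\partial\lambda_1\cdots\partial\lambda_n$. With a forward or central difference the sum has $(M+1)2^n$ terms. For fixed $M$ and a fixed refinement of the PDE grid, it takes $\OO(L+n)$ parallel steps and $\OO(Ln2^n)$ operations in all. We know of no later improvement to this exponential number of kernels.

Here we replace \eqref{eq:source} by an identity containing one kernel. The filter is an explicit axis path $z$ in $\R^{2n}$ with $4n-2$ unit segments, which depends only on $n$. The new ingredient is a \emph{lift} of $x^I$ to $\R^{2n}$, under which an increment of the $j$th channel becomes an area in the $j$th coordinate plane. The simplest such lift is the rough path $\mathcal Ax^I$ which has these areas and no increments.

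\begin{introtheorem}{\ref{thm:area}}{Area Isolation}
For every continuous path $x$ of bounded variation,
\[
\kk_{\mathcal Ax^I,\,z}=1+S(x)^I.
\]
\end{introtheorem}

Our main result gives the same identity for the kernel of two ordinary paths. Given a partition $\pi$, we replace each increment of $x^I$ by finitely many rectangles, each determined by the increment of a single channel. This produces an axis path $\Lambda_\pi x^I$. The rectangles need not be small, and their signatures have terms of every order, but no error results.

\begin{introtheorem}{\ref{thm:main}}{Loop Isolation}
If $x$ is piecewise linear on $\pi$, then
\[
\kk_{\Lambda_\pi x^I,\,z}=1+S(x)^I.
\]
For every continuous $x$ of bounded variation, the left side converges to the right side as the mesh of $\pi$ tends to zero.
\end{introtheorem}

The identity survives discretisation: after a change of side lengths, the trapezoidal scheme for the PDE satisfies it exactly on the unrefined grid (Proposition \ref{prop:scheme}). A variant of the lift gives exact recovery in $\OO(Ln^2)$ operations. If a small error is acceptable, twelve segments per increment are enough, whatever the depth $n$.

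\begin{introtheorem}{\ref{thm:short}}{Short Lift}
Let $x$ be piecewise linear, and suppose that the $L$ increments of $x^I$ have maximum norms at most $\delta$, summing to at most $\sigma$, where $\sigma\ge2n\delta>0$. There is an explicit lift $\tilde x$ with $12L$ segments such that
\[
\big|\delta^n(\kk_{\tilde x,z}-1)-S(x)^I\big|\le\frac{\sigma^n}{n!}\Big(e^{2n^3\delta^2/\sigma^2}-1\Big).
\]
\end{introtheorem}

This kernel has the same order of cost as one term of \eqref{eq:source}. We also show that a better choice of filters could not have achieved such a saving without a lift.

\begin{introtheorem}{\ref{thm:lower}}{Optimal Kernel Count}
Let the entries of $I$ be distinct. The least $r$ for which $S(x)^I$ is a pointwise limit of sums $\sum_{j=1}^rc_j\kk_{A_jx,z_j}$, with arbitrary linear maps $A_j$ and paths $z_j$, is $r=2^n$. No finite sum of this form equals $S(x)^I$ for all $x$.
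\end{introtheorem}

These results concern recovery by kernels. Our exact method has the same order of cost as the direct algorithm of \cite{ss26}, and we do not claim that it is faster. Operation counts assume exact arithmetic.

The rest of this section fixes notation and describes the method. Section \ref{sec:area} constructs the filter and treats the area lift, and Section \ref{sec:loops} proves the main theorem. Discretisation and cost are the subject of Section \ref{sec:pde}, and lower bounds that of Section \ref{sec:lower}. In Section \ref{sec:example} we recover linear combinations of coefficients, which answers a question of \cite{ss24} in the lifted setting. Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\subsection{The Signature Transform}

Let $C_1(\R^d)$ be the space of continuous paths $[0,1]\to\R^d$ of finite total variation $\|x\|_1$. A vector $v$ also denotes the straight segment with increment $v$, and $*$ denotes concatenation. Paths built from segments start at the origin and are parametrised over $[0,1]$.

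\begin{definition}[Signature]
For $x\in C_1(\R^d)$ and $J=(j_1,\ldots,j_k)$, set
\[
S(x)^J_{[s,t]}=\int_{s<t_1<\cdots<t_k<t}dx^{(j_1)}_{t_1}\cdots dx^{(j_k)}_{t_k},\qquad S(x)^\emptyset_{[s,t]}=1.
\]
The signature is the tensor series $S(x)_{[s,t]}=\sum_JS(x)^J_{[s,t]}e_J$, where $e_J=e_{j_1}\otimes\cdots\otimes e_{j_k}$. We omit the interval when it is $[0,1]$.
\end{definition}

We use three standard facts \cite{notes,fv}. Level $k$ of $S(x)$ has norm at most $\|x\|_1^k/k!$. The product $S(x)^JS(x)^K$ is the sum of the coefficients indexed by the shuffles of $J$ and $K$. Finally, Chen's relation gives $S(v^1*\cdots*v^L)=\exp(v^1)\otimes\cdots\otimes\exp(v^L)$.

Since $S(x)^I=S(x^I)^{(1,\ldots,n)}$, it is enough to recover the coefficient $(1,\ldots,n)$ of a path $y$ in $\R^n$. Index the rows and columns of matrices by $0,\ldots,n$. Let $E_j$ have a single nonzero entry, equal to $1$, in position $(j,j-1)$, and put $E(v)=\sum_jv_jE_j$. Then
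\begin{equation}\label{eq:expE}
\big(e^{E(v)}\big)_{r,c}=\frac{v_{c+1}\cdots v_r}{(r-c)!}\qquad(r\ge c),
\end{equation}
and for $y=v^1*\cdots*v^L$ Chen's relation reads
\begin{equation}\label{eq:chen}
S(y)^{(1,\ldots,r)}=\big(e^{E(v^L)}\cdots e^{E(v^1)}\big)_{r,0}.
\end{equation}

\subsection{The Signature Kernel}

\begin{definition}[Signature Kernel]
For paths $y,z$ in the same Euclidean space, let
\[
\kk_{y,z}(t,s)=\big\langle S(y)_{[0,t]},S(z)_{[0,s]}\big\rangle=\sum_JS(y)^J_{[0,t]}S(z)^J_{[0,s]},\qquad\kk_{y,z}=\kk_{y,z}(1,1).
\]
\end{definition}

For piecewise linear paths this function solves the Goursat problem \cite[Theorem 2.5]{goursat}
\begin{equation}\label{eq:goursat}
\partial_t\partial_s\kk_{y,z}=\langle\dot y_t,\dot z_s\rangle\,\kk_{y,z},\qquad\kk_{y,z}(0,\cdot)=\kk_{y,z}(\cdot,0)=1.
\end{equation}
The definition also applies to geometric rough paths \cite[Section 4]{goursat}, for which PDE methods are developed in \cite{logpde}.

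We will fix $z$ and follow the function $s\mapsto\kk_{y,z}(t,s)$ as $t$ increases. For a vector $v$, write $z^v=\langle v,z\rangle$ and define a bounded operator on $C[0,1]$ by
\[
T_vh(s)=\int_0^sh(\tau)\,dz^v_\tau .
\]

\begin{lemma}\label{lem:operators}
Let $\mathbf1$ be the constant function $1$. Then
\begin{equation}\label{eq:words}
\big\langle v^1\otimes\cdots\otimes v^k,S(z)_{[0,s]}\big\rangle=(T_{v^k}\cdots T_{v^1}\mathbf1)(s).
\end{equation}
If $y=v^1*\cdots*v^L$, then $\kk_{y,z}(1,\cdot)=e^{T_{v^L}}\cdots e^{T_{v^1}}\mathbf1$.
\end{lemma}

\begin{proof}
The two sides of \eqref{eq:words} are the same iterated integral. For the second claim, expand $\exp(v^1)\otimes\cdots\otimes\exp(v^L)$ and apply \eqref{eq:words} to each term. The series converges absolutely because the operators are bounded.
\end{proof}

\subsection{Methodology}

We choose $z$ so that the function $\kk_{y,z}(t,\cdot)$ has $n$ plateaus, whose heights will store the coefficients in \eqref{eq:chen}. There are then two things to do.
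\begin{enumerate}
\item Find loops which, when appended to $y$, add a prescribed multiple of one height to the next and leave the other heights unchanged.
\item Write $e^{E(v)}$ as a product of these elementary operations.
\end{enumerate}
The use of axis paths as filters comes from \cite{ss24}. Computing with commutators and elementary matrices is an idea of Barrington \cite{barrington} and of Ben-Or and Cleve \cite{benor}, and pure-area rough paths are a standard construction \cite{lyons,fv}. The second step uses a classical factorisation of the Pascal matrix. What is new is the filter and the exact formula for the action of a loop on it, Lemma \ref{lem:loop}.

\section{Area Isolation}\label{sec:area}

Let $a_1,b_1,\ldots,a_n,b_n$ be an orthonormal basis of $\R^{2n}$. For vectors $p,q$, define the closed parallelogram and the bracket
\[
\square(p,q)=(-q)*p*q*(-p),\qquad[p,q]=p\otimes q-q\otimes p.
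\]

\begin{definition}[Filter]\label{def:filter}
The filter of order $n$ is the axis path
\[
z=a_1*\square(b_1,a_2)*\square(b_2,a_3)*\cdots*\square(b_{n-1},a_n)*b_n.
\]
Its $n+1$ factors, and the closed time intervals they occupy, are called \emph{blocks} $0,\ldots,n$.
\end{definition}

The coordinate $z^{a_j}$ varies only on block $j-1$. The coordinate $z^{b_j}$ takes values in $[0,1]$ and vanishes outside block $j$. Let $s_j$ be the first time at which $z^{b_j}=1$, so that $s_n=1$.

\begin{definition}[State]
Let $\HH$ be the space of functions
\[
h=\xi_0+\sum_{j=1}^n\eta_j(z^{b_j}),\qquad\xi_0\in\R,\quad\eta_j\in C[0,1],\quad\eta_j(0)=0.
\]
The \emph{state} of $h$ is $\xi=(\xi_0,\ldots,\xi_n)^T$, where $\xi_j=\eta_j(1)$ for $j\ge1$. Thus $h(0)=\xi_0$ and $h(s_j)=\xi_0+\xi_j$.
\end{definition}

The function $\mathbf1$ has state $(1,0,\ldots,0)^T$, and the state of $z^{b_r}$ is the unit vector with index $r$. The filter was chosen for the following property of any $h\in\HH$, which is read off from the order of its segments.
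\begin{itemize}
\item[(P)] On block $0$, the coordinate $z^{a_1}$ rises from $0$ to $1$ while $h=\xi_0$. On block $j-1$, for $2\le j\le n$, the coordinate $z^{a_j}$ falls from $0$ to $-1$ while $h=\xi_0$, and later returns to $0$ while $h=\xi_0+\xi_{j-1}$.
\end{itemize}

\begin{lemma}\label{lem:bracket}
If $1\le j\le r\le n$ and $h\in\HH$ has state $\xi$, then
\[
(T_{b_r}T_{a_j}-T_{a_j}T_{b_r})h=\xi_{j-1}\,z^{b_r}.
\]
\end{lemma}

\begin{proof}
By (P), $T_{a_j}h=\xi_{j-1}$ from the end of block $j-1$ onwards, and in particular on block $r$. Hence $T_{b_r}T_{a_j}h=\xi_{j-1}z^{b_r}$. The function $T_{b_r}h$ vanishes on block $j-1$, so $T_{a_j}T_{b_r}h=0$.
\end{proof}

\begin{definition}[Area Lift]
The area lift of $y\in C_1(\R^n)$ is the rough path over $\R^{2n}$ given by
\[
(\mathcal Ay)_{s,t}=\Big(1,\ 0,\ \sum_{j=1}^n\big(y^{(j)}_t-y^{(j)}_s\big)[a_j,b_j]\Big).
\]
\end{definition}

This is a weakly geometric $2$-rough path, and so a geometric $p$-rough path for $2<p<3$ \cite[Chapters 8 and 9]{fv}. Let $\Phi$ be the homomorphism of tensor algebras with $\Phi(e_j)=[a_j,b_j]$. The functional $\Phi(S(y)_{[s,t]})$ is multiplicative and agrees with $\mathcal Ay$ up to level two. Its $k$th level is $\OO(\omega(s,t)^{k/2})$, where $\omega(s,t)$ is the variation of $y$ on $[s,t]$. By Lyons' extension theorem \cite[Theorem 2.2.1]{lyons}, only one functional has these properties, so
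\begin{equation}\label{eq:phi}
S(\mathcal Ay)_{[s,t]}=\Phi\big(S(y)_{[s,t]}\big).
\end{equation}

\begin{theorem}[Area Isolation]\label{thm:area}
Let $x\in C_1(\R^d)$ and $I=(i_1,\ldots,i_n)$. For all $s,t\in[0,1]$,
\[
\kk_{\mathcal Ax^I,z}(t,s)=1+\sum_{r=1}^nS(x)^{(i_1,\ldots,i_r)}_{[0,t]}\,z^{b_r}_s.
\]
In particular, $\kk_{\mathcal Ax^I,z}=1+S(x)^I$.
\end{theorem}

\begin{proof}
Put $\mathcal L_j=T_{b_j}T_{a_j}-T_{a_j}T_{b_j}$. By \eqref{eq:words} and \eqref{eq:phi},
\[
\kk_{\mathcal Ax^I,z}(t,\cdot)=\sum_{k\ge0}\ \sum_{j_1,\ldots,j_k}S(x^I)^{(j_1,\ldots,j_k)}_{[0,t]}\,\mathcal L_{j_k}\cdots\mathcal L_{j_1}\mathbf1.
\]
Lemma \ref{lem:bracket} gives $\mathcal L_j\mathbf1=\delta_{j,1}z^{b_1}$ and $\mathcal L_jz^{b_r}=\delta_{j,r+1}z^{b_j}$. For $k\ge1$, the function $\mathcal L_{j_k}\cdots\mathcal L_{j_1}\mathbf1$ is therefore $z^{b_k}$ if $(j_1,\ldots,j_k)=(1,\ldots,k)$, and zero otherwise. The last claim follows from $z^{b_r}_1=\delta_{r,n}$.
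\end{proof}

\section{Loop Isolation}\label{sec:loops}

To use the scalar equation \eqref{eq:goursat}, we need a lift that is an ordinary path. Approximating $\mathcal Ax^I$ by many small loops would bring back a limit. We avoid this by computing the effect of a loop of any size.

\begin{definition}
A path $v^1*\cdots*v^k$ in $\R^{2n}$ \emph{realises} a unit lower triangular matrix $U$ if $e^{T_{v^k}}\cdots e^{T_{v^1}}$ maps each $h\in\HH$ with state $\xi$ to an element of $\HH$ with state $U\xi$.
\end{definition}

If $y$ realises $U$ and $y'$ realises $U'$, then $y*y'$ realises $U'U$. By Lemma \ref{lem:operators},
\begin{equation}\label{eq:readout}
y\text{ realises }U\quad\Longrightarrow\quad\kk_{y,z}(1,s_r)=1+U_{r,0}\quad(1\le r\le n).
\end{equation}
Side lengths will enter through the entire function
\[
f(u)=\sum_{k\ge1}\frac{u^k}{(k!)^2}.
\]
We have $f(u)\to\infty$ as $u\to\infty$, and the alternating series for $f(-2)$ gives $f(-2)\le-2+1-\frac29+\frac1{36}<-1$. We may therefore fix a function $\psi:[-1,\infty)\to\R$ with $f(\psi(c))=c$.

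\begin{lemma}[Action of a Loop]\label{lem:loop}
Let $u,w\in\R^n$ satisfy $w_ju_{j+1}=0$ for $1\le j<n$. Then $\square\big(\sum_ju_ja_j,\sum_rw_rb_r\big)$ realises the matrix $U$ given by $(U\xi)_0=\xi_0$ and
\[
(U\xi)_r=\xi_r+f(w_r)\sum_{j=1}^rf(u_j)\,\xi_{j-1}\qquad(1\le r\le n).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:loop}.
\end{proof}

In particular, for any $c\in\R$ the rectangle
\[
R_j(c)=\square\big(\psi(|c|)\,a_j,\ \psi(\operatorname{sgn}c)\,b_j\big)
\]
realises the elementary matrix $1+cE_j$.

\begin{definition}[Loop Lift]
For $v\in\R^n$, let $\Gamma(v)=\Gamma_1(v)*\cdots*\Gamma_n(v)$, where
\[
\Gamma_p(v)=R_n\Big(\frac{v_n}{n}\Big)*R_{n-1}\Big(\frac{v_{n-1}}{n-1}\Big)*\cdots*R_p\Big(\frac{v_p}{p}\Big).
\]
For $y\in C_1(\R^n)$ and a partition $\pi=\{0=t_0<\cdots<t_L=1\}$, let
\[
\Lambda_\pi y=\Gamma(y_{t_1}-y_{t_0})*\cdots*\Gamma(y_{t_L}-y_{t_{L-1}}),
\]
with the $l$th factor traversed during $[t_{l-1},t_l]$. This is an axis path with at most $2n(n+1)L$ segments.
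\end{definition}

Each rectangle depends on one channel over one time step. All interaction between different channels, and between different times, is left to the kernel.

\begin{proposition}\label{prop:pascal}
The path $\Gamma(v)$ realises $e^{E(v)}$.
\end{proposition}

\begin{proof}
Since $E_iE_j=0$ for $i<j$, the path $\Gamma_p(v)$ realises
\[
G_p=\Big(1+\frac{v_p}pE_p\Big)\cdots\Big(1+\frac{v_n}nE_n\Big)=1+\sum_{j\ge p}\frac{v_j}jE_j.
\]
Thus $\Gamma(v)$ realises $G_n\cdots G_1$. Let $r>c$. A term in entry $(r,c)$ of this product is a choice of stages $1\le p_1<\cdots<p_{r-c}$ at which the index increases by one. The $i$th increase reaches $c+i$, so it is available exactly when $p_i\le c+i$. All these conditions follow from the last one, $p_{r-c}\le r$. Hence there are $\binom r{r-c}$ terms, each equal to $v_{c+1}\cdots v_r\,c!/r!$. Their sum is \eqref{eq:expE}.
\end{proof}

\begin{theorem}[Loop Isolation]\label{thm:main}
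Let $x\in C_1(\R^d)$, let $I$ have length $n$, and let $z$ be the filter of order $n$. Let $x_\pi$ be the linear interpolation of $x$ on a partition $\pi$. Then
\[
\kk_{\Lambda_\pi x^I,\,z}=1+S(x_\pi)^I.
\]
Thus $\kk_{\Lambda_\pi x^I,z}-1$ equals $S(x)^I$ when $x$ is piecewise linear on $\pi$, and for every $x$ it converges to $S(x)^I$ as the mesh of $\pi$ tends to zero.
\end{theorem}

\begin{proof}
Let $v^1,\ldots,v^L$ be the increments of $x^I$ on $\pi$. By Proposition \ref{prop:pascal}, the lift realises $e^{E(v^L)}\cdots e^{E(v^1)}$. The identity follows from \eqref{eq:chen} and \eqref{eq:readout} with $r=n$.

As the mesh tends to zero, $x_\pi\to x$ uniformly and $\|x_\pi\|_1\le\|x\|_1$. Consequently, if continuous functions $h_\pi$ converge uniformly to $h$, then $\int_0^\cdot h_\pi\,dx_\pi\to\int_0^\cdot h\,dx$ uniformly, as one sees by approximating $h$ with step functions. Induction on the length of $I$ gives $S(x_\pi)^I\to S(x)^I$.
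\end{proof}

\begin{remark}
The nonlinear function $\psi$ is applied to the data only to obtain exactness. The rectangle $\square(\varepsilon c\,a_j,\psi(1/\varepsilon)b_j)$ realises $1+\varepsilon^{-1}f(\varepsilon c)E_j$, which tends to $1+cE_j$ as $\varepsilon\downarrow0$. Using it in place of $R_j(c)$ gives a lift whose vertices are affine functions of the data, and whose kernel with $z$ tends to $1+S(x_\pi)^I$.
\end{remark}

\subsection{Triangular Systems}

The same filter solves every strictly triangular linear controlled differential equation. Let $N_1,\ldots,N_d$ be strictly lower triangular matrices indexed by $0,\ldots,m$, and consider
\begin{equation}\label{eq:cde}
dY_t=\sum_{i=1}^dN_iY_t\,dx^{(i)}_t,\qquad Y_0=(1,0,\ldots,0)^T.
\end{equation}

\begin{theorem}\label{thm:cde}
Let $z$ be the filter of order $m$, and let $x\in C_1(\R^d)$.
\begin{enumerate}
\item[(i)] Let $\mathbf x$ be the pure-area rough path whose second level on $[s,t]$ is
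\[
\sum_{i=1}^d\big(x^{(i)}_t-x^{(i)}_s\big)\sum_{1\le j\le r\le m}(N_i)_{r,j-1}[a_j,b_r].
\]
Then $\kk_{\mathbf x,z}(1,s_r)=1+Y_1^{(r)}$ for $1\le r\le m$.
\item[(ii)] Let $x$ have $L$ linear segments. Each can be replaced by $m$ parallelograms, depending only on its increment, so that the resulting path $\tilde x$ with $4mL$ segments satisfies $\kk_{\tilde x,z}(1,s_r)=1+Y_1^{(r)}$ for $1\le r\le m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) As in \eqref{eq:phi}, $S(\mathbf x)=\Phi(S(x))$, where now $\Phi(e_i)=\sum_{j\le r}(N_i)_{r,j-1}[a_j,b_r]$. By Lemma \ref{lem:bracket}, the operator associated with $\Phi(e_i)$ through \eqref{eq:words} sends a function with state $\xi$ to $\sum_{r\ge1}(N_i\xi)_rz^{b_r}$, which has state $N_i\xi$. Products of more than $m$ of these operators vanish on $\HH$. Hence $\kk_{\mathbf x,z}(1,\cdot)$ lies in $\HH$ and has state
\[
\sum_{k=0}^m\ \sum_{j_1,\ldots,j_k}S(x)^{(j_1,\ldots,j_k)}N_{j_k}\cdots N_{j_1}Y_0.
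\]
This is the Picard series for $Y_1$, and its entry with index $0$ is $1$.

(ii) Along an increment $v$, the solution is multiplied by $U=\exp(\sum_iv_iN_i)$. Let $U_j$ agree with $U$ in column $j-1$ and with the identity elsewhere. As $U$ is unit lower triangular, $U=U_1U_2\cdots U_m$. Let $\mu\ge1$ be the largest absolute value of an entry of $U$. By Lemma \ref{lem:loop}, $U_j$ is realised by
\[
\square\Big(\psi(\mu)\,a_j,\ \sum_{r\ge j}\psi(U_{r,j-1}/\mu)\,b_r\Big).
\]
For each increment, concatenate these parallelograms in the order $j=m,\ldots,1$. Then apply \eqref{eq:readout}.
\end{proof}

\section{Discretising the Goursat PDE}\label{sec:pde}

The lifted paths have large variation, so general error bounds for \eqref{eq:goursat} would call for a fine grid. For one standard scheme, no refinement is needed. Take one grid cell for each pair of segments, and let $\Delta$ be the inner product of the $i$th increment of $y$ with the $l$th increment of $z$. Applying the trapezoidal rule to the integrated equation on that cell (compare \cite[Section 2.3.2]{notes}) gives
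\begin{equation}\label{eq:scheme}
\widehat\kk_{i,l}=\rho(\Delta)\big(\widehat\kk_{i,l-1}+\widehat\kk_{i-1,l}\big)-\widehat\kk_{i-1,l-1},\qquad\rho(\Delta)=\frac{4+\Delta}{4-\Delta},
\end{equation}
with boundary values $1$. Since $\rho(-\Delta)=\rho(\Delta)^{-1}$, retracing a segment undoes its effect exactly, as it does for the PDE.

\begin{proposition}\label{prop:scheme}
For the scheme \eqref{eq:scheme}, and for $|u_j|,|w_j|<4$, Lemma \ref{lem:loop} holds at the vertices of $z$ with $f$ replaced by $\widehat f(u)=4u/(4-u)$. Consequently, Theorems \ref{thm:main} and \ref{thm:cde}(ii), and Theorem \ref{thm:short} below, hold with $\widehat\kk$ in place of $\kk$ when the lifts are built from $\widehat\psi(c)=4c/(4+c)$ in place of $\psi$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:scheme}.
\end{proof}

As $z$ is an axis path, each cell costs $\OO(1)$ operations. Apply Theorem \ref{thm:cde}(ii) to $x^I$ with $N_j=E_j$. The lift is computed from \eqref{eq:expE} in $\OO(Ln^2)$ operations, and the grid has $4nL\times(4n-2)$ cells. One discrete Goursat problem therefore gives $S(x)^I$ exactly in $\OO(Ln^2)$ operations.

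\begin{remark}
As in \cite[Section 4.1]{ss24}, the grid contains more than the target coefficient. Applying \eqref{eq:readout} to an initial part of the lift gives $\kk_{\Lambda_\pi x^I,z}(t_l,s_r)=1+S(x_\pi)^{(i_1,\ldots,i_r)}_{[0,t_l]}$ for all $l$ and $r$.
\end{remark}

\subsection{A Short Lift}

Lemma \ref{lem:loop} allows all the odd channels, or all the even channels, to share one parallelogram. Sharing creates unwanted matrix entries below the first subdiagonal, but these contribute only terms of degree less than $n$ in the increments, which a rescaling makes small. We combine the two groups of channels by Strang splitting \cite{strang}. For $c\in[-1,1]^n$, put
\[
\Pi_o(c)=\square\Big(\sum_{j\text{ odd}}\psi(c_j)a_j,\ \psi(\tfrac12)\sum_{j\text{ odd}}b_j\Big),\qquad
\Pi_e(c)=\square\Big(\sum_{j\text{ even}}\psi(c_j)a_j,\ \psi(1)\sum_{j\text{ even}}b_j\Big),
\]
and let $\Pi(c)=\Pi_o(c)*\Pi_e(c)*\Pi_o(c)$.

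\begin{theorem}[Short Lift]\label{thm:short}
Let $x$ be piecewise linear, and let $v^1,\ldots,v^L$ be the increments of $x^I$. Suppose that $\delta>0$ and $\sigma$ satisfy
\[
\max_l\|v^l\|_\infty\le\delta,\qquad\sum_l\|v^l\|_\infty\le\sigma,\qquad2n\delta\le\sigma.
\]
Then the path $\tilde x=\Pi(v^1/\delta)*\cdots*\Pi(v^L/\delta)$, which has $12L$ segments, satisfies
\[
\big|\delta^n(\kk_{\tilde x,z}-1)-S(x)^I\big|\le\frac{\sigma^n}{n!}\Big(e^{2n^3\delta^2/\sigma^2}-1\Big).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:short}.
\end{proof}

The error is measured against the a priori bound $|S(x)^I|\le\sigma^n/n!$, which follows from \eqref{eq:chen} and is attained by the segment $(\sigma,\ldots,\sigma)$. The grid has $12L\times(4n-2)$ cells. Sweeping its antidiagonals takes $\OO(Ln)$ operations and $\OO(L+n)$ parallel steps. Any subdivision needed to reach a given accuracy is only polynomial in $n$.

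\begin{corollary}
Let $0<\varepsilon\le1$, $\sigma=\sum_l\|v^l\|_\infty>0$ and $L'=L+2n^{3/2}\varepsilon^{-1/2}$. One discrete Goursat problem gives $S(x)^I$ with total error at most $\varepsilon\sigma^n/n!$. It takes $\OO(L'n)$ operations, or $\OO(L')$ parallel steps on $\OO(n)$ processors.
\end{corollary}

\begin{proof}
Put $\delta=\sigma\varepsilon^{1/2}/(2n^{3/2})$ and divide the $l$th segment into $\lceil\|v^l\|_\infty/\delta\rceil$ equal parts. This leaves $S(x)^I$ and $\sigma$ unchanged and gives at most $L+\sigma/\delta=L'$ segments. Apply Theorem \ref{thm:short} and Proposition \ref{prop:scheme}, and note that $e^{\varepsilon/2}-1\le\varepsilon$.
\end{proof}

\section{Recovery Without a Lift}\label{sec:lower}

We return to the setting of \eqref{eq:source}, in which only a linear map is applied to the input. Consider sums
\begin{equation}\label{eq:sum}
K(x)=\sum_{j=1}^rc_j\,\kk_{A_jx,\,z_j},
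\end{equation}
where $c_j\in\R$, the $A_j$ are linear maps from $\R^d$ to Euclidean spaces, and the $z_j$ are continuous paths of bounded variation. Let $r(I)$ be the least $r$ for which some sequence of $r$-term sums converges to $S(x)^I$ for every $x\in C_1(\R^d)$. The weights, maps and paths may all vary along the sequence, and need not stay bounded.

\begin{theorem}[Optimal Kernel Count]\label{thm:lower}
Let $I$ have length $n\ge1$. Suppose that the index $i$ occurs $m_i$ times in $I$, and let $\nu(I)$ be the number of distinct subsequences of $I$, including the empty one. Then
\[
\prod_{i=1}^d(m_i+1)\le r(I)\le\nu(I).
\]
The bounds agree when the occurrences of each index are consecutive. In particular, $r(I)=2^n$ when the entries of $I$ are distinct. No sum \eqref{eq:sum} equals $S(x)^I$ for all $x$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The upper bound is the forward difference of \cite{ss24}, with vanishing step and with equal terms collected. For the lower bound we restrict to straight lines, where the problem becomes the approximation of a monomial by ridge functions. The count $\prod_i(m_i+1)$, and the idea of proving it by counting independent derivatives, appear for shallow neural networks in the work of Lin, Tegmark and Rolnick \cite{lin} and of Rolnick and Tegmark \cite[Theorems 4.1 and 4.2]{rolnick}. We give a separate proof because \eqref{eq:source} asks only for pointwise convergence.

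For $d=2$, the largest value of $\nu(I)$ is of order $((1+\sqrt5)/2)^n$ \cite{flaxman}, while the lower bound above is only quadratic in $n$. Exponentially many terms are still needed if the filter is required to converge on level $n$, as the filters of \cite{ss24} do. Linear maps can be omitted here, since $\kk_{Ax,z}=\kk_{x,A^Tz}$.

\begin{proposition}\label{prop:planar}
Let $I=(1,2,\ldots,1,2)$ have length $n$ divisible by $4$. Suppose that the series $F_M=\sum_{j=1}^rc_{j,M}S(z_{j,M})$, with $z_{j,M}\in C_1(\R^2)$, satisfy $F_M^J\to\delta_{J,I}$ for every $J$ of length $n$. Then $r\ge2^{n/4}$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:planar}.
\end{proof}

\section{Example: Sparse Linear Functionals}\label{sec:example}

A sparse linear model on signatures evaluates a sum
\[
\ell(x)=\sum_{J\in\mathcal J}\ell_J\,S(x)^J,
\]
where $\mathcal J$ is a finite set of nonempty multi-indices of length at most $n$. Each coordinate of an update in the sparse Euler schemes of \cite[Section 5]{ss24} has this form. Shmelev and Salvi ask \cite[Section 3]{ss24} for a simple construction of a path which extracts such a sum when $\mathcal J$ consists of permutations of one multi-index. Once the input is lifted, there is such a path for every $\mathcal J$.

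\begin{corollary}
Let $m\le|\mathcal J|(n-1)+1$ be the number of distinct proper initial segments of members of $\mathcal J$, including the empty one. Let $\bar x\in C_1(\R^{dm})$ consist of $m$ copies of each channel of $x$. There is an explicit path $z_\ell$ with at most $4m-2$ linear segments such that
\[
\kk_{\mathcal A\bar x,\,z_\ell}=1+\ell(x)\qquad\text{for all }x\in C_1(\R^d).
\]
If $x$ has $L$ linear segments, then $1+\ell(x)$ is also the kernel of the filter of order $m$ with the $4mL$-segment lift of Theorem \ref{thm:cde}(ii).
\end{corollary}

\begin{proof}
List the proper initial segments as $J_0=\emptyset,J_1,\ldots,J_{m-1}$, in order of nondecreasing length. Put $Y^{(r)}_t=S(x)^{J_r}_{[0,t]}$ for $r<m$, and $Y^{(m)}_t=\sum_J\ell_JS(x)^J_{[0,t]}$. Since $dS(x)^{(J,i)}_{[0,t]}=S(x)^J_{[0,t]}\,dx^{(i)}_t$, the vector $Y$ solves a system \eqref{eq:cde}, and Theorem \ref{thm:cde} applies with $r=m$.

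It remains to move the dependence on the matrices $N_i$ from the lift in Theorem \ref{thm:cde}(i) to the filter. Let $a_{ij},b_{ij}$ span the plane assigned by $\mathcal A$ to the $j$th copy of channel $i$. Define a linear map by
\[
Qa_{ij}=a_j,\qquad Qb_{ij}=\sum_{r\ge j}(N_i)_{r,j-1}b_r.
\]
It sends $\mathcal A\bar x$ to $\mathbf x$. Hence $\kk_{\mathbf x,z}=\kk_{\mathcal A\bar x,Q^Tz}$, and we take $z_\ell=Q^Tz$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The number of kernels needed to recover a signature coefficient depends on how the path is presented to the kernel. If only linear maps are applied, a coefficient with $n$ distinct indices needs $2^n$ kernels and a limit. If increments are first turned into areas, one kernel against a fixed path with $4n-2$ segments gives it exactly. Linear combinations of coefficients can be treated in the same way, and for streams the identities pass without error to a finite difference scheme. We have not determined $r(I)$ for general multi-indices with repeated entries, nor studied the scheme in floating-point arithmetic.

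\appendix

\section{Proof of Lemma \ref{lem:loop}}\label{app:loop}

Put $p=\sum_ju_ja_j$, $q=\sum_rw_rb_r$, $A=T_p$ and $B=T_q$. The parallelogram acts by $e^{-A}e^Be^Ae^{-B}$. We first simplify this product and then evaluate it.

\medskip\noindent\emph{Step 1: the commutator.}
Let $W=\{r:w_r\ne0\}$. The only $a$-coordinate which varies on block $r$ is $z^{a_{r+1}}$, and none does if $r=n$. By hypothesis, $z^p$ is therefore constant on each block $r\in W$.

Let $\GG$ consist of the continuous functions which, on each block $r\in W$, are continuous functions of $z^{b_r}$. Let $\HH_W$ consist of the sums $\sum_{r\in W}\eta_r(z^{b_r})$ with $\eta_r$ continuous and $\eta_r(0)=0$. These are closed subspaces of $C[0,1]$, with $\HH_W\subset\HH\subset\GG$. We claim that
\begin{equation}\label{eq:inclusions}
A\GG\subset\GG,\qquad B\GG\subset\HH_W,\qquad A\HH_W=0.
\end{equation}
The first holds because $Ah$ is constant on each block in $W$. For the second, if $h=\phi(z^{b_r})$ on block $r$, then
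\[
T_{b_r}h(s)=\int_0^{z^{b_r}_s}\phi(\lambda)\,d\lambda\qquad\text{for all }s\in[0,1].
\]
The third holds because elements of $\HH_W$ vanish outside the blocks in $W$.

By \eqref{eq:inclusions}, all four exponentials preserve $\GG$, the operators $e^{\pm B}-1$ map $\GG$ into $\HH_W$, and $e^{\pm A}$ fix $\HH_W$ pointwise. On $\GG$ we obtain in turn
\begin{align}
e^Ae^{-B}&=e^A+e^{-B}-1,\nonumber\\
e^Be^Ae^{-B}&=e^A+(e^B-1)(e^A-1),\nonumber\\
e^{-A}e^Be^Ae^{-B}&=1+(e^B-1)(e^A-1).\label{eq:commutator}
\end{align}

\medskip\noindent\emph{Step 2: the factor $e^A-1$.}
Let $h\in\HH$ have state $\xi$, and write $\zeta=z^p$. Since $\zeta$ is a scalar path,
\[
A^kh(s)=\int_0^s\frac{(\zeta_s-\zeta_\tau)^{k-1}}{(k-1)!}\,h(\tau)\,d\zeta_\tau\qquad(k\ge1).
\]
Dividing by $k!$ and summing gives
\[
(e^A-1)h(s)=\int_0^sf'(\zeta_s-\zeta_\tau)\,h(\tau)\,d\zeta_\tau.
\]
Take $s$ in a block $r\in W$, so that $\zeta_s=u_1$. By (P), block $0$ contributes $\xi_0\int_0^{u_1}f'(u_1-\lambda)\,d\lambda=f(u_1)\xi_0$. On block $j-1$, for $2\le j\le r$, the path $\zeta$ goes from $u_1$ to $u_1-u_j$ while $h=\xi_0$, and returns while $h=\xi_0+\xi_{j-1}$. The net contribution is
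\[
\xi_{j-1}\int_{u_1-u_j}^{u_1}f'(u_1-\lambda)\,d\lambda=f(u_j)\xi_{j-1}.
\]
Block $r$ contributes nothing. Thus $(e^A-1)h$ equals the constant $c_r=\sum_{j=1}^rf(u_j)\xi_{j-1}$ on block $r$.

\medskip\noindent\emph{Step 3: the factor $e^B-1$.}
By induction on $k\ge1$, we have $B^k(e^A-1)h=\sum_{r\in W}c_r(w_rz^{b_r})^k/k!$. Together with \eqref{eq:commutator}, this gives
\[
e^{-A}e^Be^Ae^{-B}h=h+\sum_{r\in W}c_r\,f(w_rz^{b_r}).
\]
The right side lies in $\HH$. As $f(0)=0$, its state is $U\xi$. \qed

\section{Proof of Proposition \ref{prop:scheme}}\label{app:scheme}

Consider functions $h=(h_0,\ldots,h_{4n-2})$ on the vertices of $z$, and restrict $\HH_W$, $\HH$ and $\GG$ to these vertices. The times $s_r$ are vertices, so states are still defined. For a vector $v$, let $\Delta_l$ be its inner product with the $l$th increment of $z$, and put
\[
(\widehat T_vh)_i=\frac12\sum_{l=1}^i\Delta_l\,(h_{l-1}+h_l).
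\]
This matrix is triangular with diagonal entries $0$ and $\Delta_l/2$, so $1\pm\widehat T_v/2$ are invertible when all $|\Delta_l|<4$. A row of \eqref{eq:scheme} takes $h$ to the solution $h'$ of $h'-h=\frac12\widehat T_v(h+h')$. That is,
\[
h'=C(\widehat T_v)h,\qquad C(T)=(1-T/2)^{-1}(1+T/2).
\]
Note that $C(-T)=C(T)^{-1}$ and $C(T)-1=T(1-T/2)^{-1}$.

Let $A=\widehat T_p$ and $B=\widehat T_q$. The first and third relations in \eqref{eq:inclusions} hold for the same reasons as before. For the second, let $h\in\GG$ and $r\in W$. The outward and, if $r<n$, returning $b_r$-segments carry the same endpoint average of $h$, so $\widehat T_{b_r}h$ is a multiple of $z^{b_r}$. As $\GG$ is now finite-dimensional, it is also preserved by the inverses of $1\pm A/2$ and $1\pm B/2$. The derivation of \eqref{eq:commutator} therefore gives, on $\GG$,
\[
C(-A)C(B)C(A)C(-B)=1+(C(B)-1)(C(A)-1).
\]

To evaluate the factors, let $g=(C(\widehat T_v)-1)h$. Then $g_0=0$, and $g_l=g_{l-1}$ whenever $\Delta_l=0$. If $h_{l-1}=h_l=c$, then \eqref{eq:scheme} gives
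\begin{equation}\label{eq:step}
g_l+2c=\rho(\Delta_l)\,(g_{l-1}+2c).
\end{equation}
Also $2(\rho(u)-1)=\widehat f(u)$. Take $v=p$ and $h\in\HH$, and use (P). Block $0$ increases $g$ by $\widehat f(u_1)\xi_0$. On block $j-1$ we apply \eqref{eq:step} first with $(\Delta,c)=(-u_j,\xi_0)$ and then with $(\Delta,c)=(u_j,\xi_0+\xi_{j-1})$. The net increase is $\widehat f(u_j)\xi_{j-1}$. Hence $(C(A)-1)h$ equals $c_r=\sum_{j=1}^r\widehat f(u_j)\xi_{j-1}$ on each block $r\in W$.

Now apply \eqref{eq:step} to this function, with $v=q$. The outward $b_r$-segment takes $g$ from $0$ to $\widehat f(w_r)c_r$, and the returning segment takes it back to $0$. The parallelogram thus sends $h$ to $h+\sum_{r\in W}\widehat f(w_r)c_rz^{b_r}$, as claimed.

Finally, for $c\ge-1$ we have $|\widehat\psi(c)|<4$ and $\widehat f(\widehat\psi(c))=c$. The three theorems use the kernel only through Lemma \ref{lem:loop} and \eqref{eq:readout}, so their proofs apply to $\widehat\kk$. \qed

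\section{Proof of Theorem \ref{thm:short}}\label{app:short}

Absolute values and inequalities of matrices are entrywise. We use the following observation twice. If $|P_l|\le\bar P_l$ and $|U_l-P_l|\le\bar U_l-\bar P_l$ for each $l$, then
\begin{equation}\label{eq:majorant}
\Big|\prod_lU_l-\prod_lP_l\Big|\le\prod_l\bar U_l-\prod_l\bar P_l.
\end{equation}
To see this, write $U_l=P_l+(U_l-P_l)$ and expand.

Let $\theta=\sum_jE_j$, so that entry $(n,0)$ of a power series in $\theta$ is its coefficient of $\theta^n$. Define power series with nonnegative coefficients by
\[
g=\frac{\theta}{1-\theta^2},\qquad H=g-\theta+\frac{g^3}6.
\]

\medskip\noindent\emph{Step 1: one increment.}
Let $c\in[-1,1]^n$ and $\kappa=\|c\|_\infty$. Let $Z$ have entries $Z_{r,j-1}=c_j$ when $1\le j\le r$ and $r-j$ is even, and zeros elsewhere. Then
\[
|Z|\le\kappa g,\qquad|E(c)|\le\kappa\theta,\qquad|Z-E(c)|\le\kappa(g-\theta).
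\]
Applying \eqref{eq:majorant} to each power gives
\begin{equation}\label{eq:cross}
|e^Z-e^{E(c)}|\le e^{\kappa g}-e^{\kappa\theta}.
\end{equation}

Write $Z=Z_o+Z_e$, where $Z_o$ keeps the odd rows and $Z_e$ the even rows. Every nonzero entry of $Z$ has row and column indices of opposite parity, so $Z_o^2=Z_e^2=0$. By Lemma \ref{lem:loop}, $\Pi(c)$ realises
\[
U(c)=(1+\tfrac12Z_o)(1+Z_e)(1+\tfrac12Z_o)=1+Z+\tfrac12Z^2+\tfrac14Z_oZ_eZ_o.
\]
Since $Z^3=Z_oZ_eZ_o+Z_eZ_oZ_e$, we have
\[
U(c)-e^Z=\tfrac1{12}Z_oZ_eZ_o-\tfrac16Z_eZ_oZ_e-\sum_{k\ge4}\frac{Z^k}{k!}.
\]
Using $|Z_o|+|Z_e|=|Z|$ and $\kappa\le1$, we find
\[
|U(c)-e^Z|\le\sum_{k\ge3}\frac{(\kappa g)^k}{k!}\le\frac{\kappa g^3}6\,e^{\kappa g}\le e^{\kappa(\theta+H)}-e^{\kappa g}.
\]
Adding \eqref{eq:cross} gives $|U(c)-e^{E(c)}|\le e^{\kappa(\theta+H)}-e^{\kappa\theta}$. Also $|e^{E(c)}|\le e^{\kappa\theta}$.

\medskip\noindent\emph{Step 2: the whole path.}
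Put $c^l=v^l/\delta$ and $\Sigma=\sigma/\delta$, so that $\sum_l\|c^l\|_\infty\le\Sigma$. By \eqref{eq:majorant},
\[
\big|U(c^L)\cdots U(c^1)-e^{E(c^L)}\cdots e^{E(c^1)}\big|\le e^{\Sigma\theta}\big(e^{\Sigma H}-1\big),
\]
where we used that the right side increases with $\Sigma$. By \eqref{eq:readout} and \eqref{eq:chen}, the $(n,0)$ entries of the two products are $\kk_{\tilde x,z}-1$ and $\delta^{-n}S(x)^I$. Write $e^{\Sigma H}-1=\sum_k\gamma_k\theta^k$, with $\gamma_k\ge0$. Since $n!/(n-k)!\le n^k$, the $(n,0)$ entry of the right side is
\[
\sum_{k=0}^n\frac{\Sigma^{n-k}}{(n-k)!}\gamma_k\le\frac{\Sigma^n}{n!}\sum_{k\ge0}\gamma_k\Big(\frac n\Sigma\Big)^k=\frac{\Sigma^n}{n!}\Big(e^{\Sigma H(n/\Sigma)}-1\Big).
\]
For $0\le\lambda\le\frac12$ we have $H(\lambda)\le\big(\frac43+\frac16(\frac43)^3\big)\lambda^3\le2\lambda^3$. As $n/\Sigma\le\frac12$, the exponent is at most $2n^3/\Sigma^2$. Multiplying by $\delta^n$ completes the proof. \qed

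\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\noindent\emph{Upper bound.}
For a subsequence $J=(j_1,\ldots,j_k)$ of $I$, let $\binom IJ$ be the number of ways in which it occurs. Let $z_J=\varepsilon e_{j_1}*\cdots*\varepsilon e_{j_k}$, with $z_\emptyset$ constant. By Chen's relation,
\[
\sum_J(-1)^{n-|J|}\binom IJS(z_J)=(\exp(\varepsilon e_{i_1})-1)\otimes\cdots\otimes(\exp(\varepsilon e_{i_n})-1),
\]
and the sum has $\nu(I)$ terms. The right side vanishes below level $n$, equals $\varepsilon^ne_I$ at level $n$, and has norm at most $(n\varepsilon)^k/k!$ at level $k$. Hence
\[
\Big|\varepsilon^{-n}\sum_J(-1)^{n-|J|}\binom IJ\kk_{x,z_J}-S(x)^I\Big|\le\sum_{k>n}\varepsilon^{k-n}\frac{(n\|x\|_1)^k}{(k!)^2},
\]
which tends to zero as $\varepsilon\downarrow0$.

\medskip\noindent\emph{Lower bound.}
Take $x_t=tv$ with $v\in\R^d$. Then $S(x)^I$ is the monomial $P(v)=\frac1{n!}\prod_iv_i^{m_i}$, and \eqref{eq:sum} becomes
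\[
K(v)=\sum_{j=1}^rc_j\,\phi_{\zeta_j}(v),\qquad\phi_\zeta(v)=\sum_{k\ge0}\frac{\langle v,\zeta\rangle^k}{(k!)^2},
\]
where $\zeta_j$ is the total increment of $A_j^Tz_j$. Define
\[
\mathcal D_i=\Big(1+\sum_{l=1}^dv_l\partial_l\Big)\partial_i.
\]
On homogeneous polynomials of degree $k$ this operator acts as $k\partial_i$, and so $\mathcal D_i\phi_\zeta=\langle e_i,\zeta\rangle\phi_\zeta$. Write $\mathcal D^\alpha=\mathcal D_1^{\alpha_1}\cdots\mathcal D_d^{\alpha_d}$, and let $\alpha$ range over the integer vectors with $0\le\alpha_i\le m_i$. The functions $\mathcal D^\alpha K$ span a space of dimension at most $r$. The functions $\mathcal D^\alpha P$ are nonzero multiples of $\prod_i(m_i+1)$ distinct monomials, so they are linearly independent on every open ball.

Suppose that $r$-term sums $K_M$ converge pointwise to $P$. The closed sets $\{v:\sup_M|K_M(v)|\le R\}$, for $R\in\mathbb N$, cover $\R^d$. By Baire's theorem, one of them contains an open ball $\Omega$. Dominated convergence gives $K_M\to P$ as distributions on $\Omega$, and therefore $\mathcal D^\alpha K_M\to\mathcal D^\alpha P$ as distributions. By linear independence, there are test functions $\chi_\beta\in C_c^\infty(\Omega)$ with $\int\chi_\beta\,\mathcal D^\alpha P=\delta_{\alpha,\beta}$. The matrices
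\[
\Big(\int\chi_\beta\,\mathcal D^\alpha K_M\Big)_{\alpha,\beta}
\]
have rank at most $r$ and converge to the identity. Thus $r\ge\prod_i(m_i+1)$.

If the occurrences of each index are consecutive, a subsequence is determined by how many times it uses each index. In that case $\nu(I)=\prod_i(m_i+1)$.

\medskip\noindent\emph{No exact formula.}
Suppose that $K=P$. Then $P$ lies in a finite span of eigenfunctions of $\mathcal D_{i_1}$, on which this operator is diagonalisable. Since $\mathcal D_{i_1}^{n+1}P=0$, it follows that $\mathcal D_{i_1}P=0$. This is false, because $m_{i_1}\ge1$. \qed

\section{Proof of Proposition \ref{prop:planar}}\label{app:planar}

Let $n=4k$. For $\alpha\in\{1,2\}^k$, let $J_\alpha=(\alpha_1,\alpha_1,\ldots,\alpha_k,\alpha_k)$. We claim that $I$ is a shuffle of $J_\alpha$ and $J_\beta$ in exactly one way if $\alpha_i\ne\beta_i$ for all $i$, and in no way otherwise.

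Consider such a shuffle. The first entry of $I$ comes from one of the two multi-indices, say $J$, which must begin with $(1,1)$. The second entry must then come from the other, $J'$, which begins with $(2,2)$. The third entry is $1$ and must come from $J$. If the fourth also came from $J$, then both multi-indices would have $2$ as their next unused entry, whereas the next entry of $I$ is $1$. So the fourth comes from $J'$. The first four entries of $I$ thus use exactly the first pair of each multi-index. This is possible, in one way, precisely when these pairs differ. The claim follows by induction on $k$.

Now consider the $2^k\times2^k$ matrices with entries
\[
\sum_{j=1}^rc_{j,M}\,S(z_{j,M})^{J_\alpha}\,S(z_{j,M})^{J_\beta},
\]
which have rank at most $r$. By the shuffle identity, entry $(\alpha,\beta)$ is the sum of $F_M^J$ over the shuffles $J$ of $J_\alpha$ and $J_\beta$, counted with multiplicity. By the claim, the matrices converge to a permutation matrix. Hence $r\ge2^k$. \qed

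\end{document}
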